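# A Cube Root Law for Nonlinear Filters From Quantized State Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximate nonlinear filter obtained by replacing a hidden state with its marginal quantization of mesh $h$, when measurements arrive at a high rate $n$. The state is a smooth elliptic diffusion on a torus. The measurements are conditionally Gaussian, with smooth state dependent mean and covariance. The quantizer is periodic, possibly randomized, and its error averages to zero over a cell. We find a sharp transition at $h\asymp n^{-1/3}$, far below the scale $n^{-1/4}$ that the measurements resolve. If $nh^3\to0$, the approximate and optimal filters merge in total variation. If $nh^3$ has a finite positive limit, the approximate filter converges in law to the exact filter of a system with one additional, explicit sensor, whose output has been replaced by pure noise. If $nh^3\to\infty$ and $nh^4\to0$, it is driven to paths that make an explicit functional small, regardless of their prior odds. Consequently, among meshes $h\ll n^{-1/4}$, a biased quantizer such as nearest neighbor rounding is asymptotically optimal for all these models if and only if $nh^3\to0$, whereas an unbiased quantizer always is.

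**Keywords.** Approximate Nonlinear Filtering, Marginal Quantization, State Dependent Noise, High Frequency Observations, Stochastic Quantizers.

## 1 Introduction

A nonlinear filter estimates a hidden process, the state, from noisy measurements. The optimal filter can rarely be computed, and a standard remedy is to substitute a simpler process for the state in Bayes' formula while keeping the actual measurements [3, 4]. Kalogerias and Petropulu [1] justified this substitution for a fixed number of conditionally Gaussian measurements of an arbitrary compactly supported state. Their basic example is *marginal quantization*, in which the state is rounded to a grid. They emphasize that their noise covariance may depend on the state, which the classical continuous time theory excludes. They also ask for better approximations, and suggest stochastic quantizers.

Anyone who uses such a filter must decide how fine the grid should be. Consider a slowly varying quantity, such as the shadowing power of a wireless channel, measured $n$ times per unit time. If it affects the noise covariance, then the information in the data grows without bound with $n$. The constants in [1] grow at least exponentially with the number of measurements, so they do not indicate the right mesh $h$.

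For a diffusive state there are two natural guesses. Quantization changes the law of the data by relative entropy $O(nh^2)$, which suggests $h\ll n^{-1/2}$. On the other hand, the classical width of the filter at high signal to noise ratio is $n^{-1/4}$ [11], which suggests that $h\ll n^{-1/4}$ is enough.

For ordinary rounding, neither guess gives the threshold. For smooth elliptic diffusions on a torus and centered periodic quantizers, we prove the following (Theorem 1).

| Mesh | Behavior of the approximate filter |
|---|---|
| $h\ll n^{-1/3}$ | It merges with the optimal filter in total variation. |
| $h\sim \text{const}\cdot n^{-1/3}$ | It is the optimal posterior reweighted by an explicit random factor. |
| $n^{-1/3}\ll h\ll n^{-1/4}$ | It selects paths along which the quantization error is hard to detect. |

The last regime can be destructive. For every biased quantizer there is a model in which the optimal filter puts 99% of its mass near the truth and the approximate filter puts less than 1% there, although the grid is arbitrarily finer than $n^{-1/4}$. Unbiased random rounding removes the effect (Theorem 2). The phenomenon is reminiscent of the pollution effect in wave computations, where resolving the wavelength does not ensure accuracy [18].

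Earlier bounds for quantized filters [2, 4, 5] concern a fixed observation model, as do the long time approximation and perturbation results of [6, 7, 8]. The exact continuous time filter with state dependent noise is studied in [9], and the related noiseless limit in [10]. Rounded diffusions also appear in statistics [12], but there the data are rounded, whereas here only the filter's model is. To our knowledge, the threshold and the limits described above are new.

Several ingredients are borrowed. Conditioning on the state at the ends of short blocks is in the spirit of Gloter and Jacod [13], and comparing experiments through Hilbert–Schmidt norms of covariances is in the spirit of Reiß [14]. The near uniformity of fractional parts [12] and the removal of bias by dithering [15] are classical. The third regime is an analogue of Berk's theorem on misspecified posteriors [16], and its proof follows the testing scheme of Schwartz [17].

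Section 2 describes the model. Section 3 states the results and gives an example. Section 4 contains the proofs, and Section 5 concludes.

*Notation:* $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|_q$ the $L^q$ norm, $\|\cdot\|_{TV}$ the supremum over events, and $\mathrm{KL}$ the relative entropy. Positive constants $C,c$ may change from line to line, and never depend on $n$ or $h$. Functions on the torus are identified with periodic functions, and paths are lifted to $\mathbb R^M$ when needed.

## 2 System Model, Quantizers & Technical Preliminaries

### 2.1 Hidden Model: Definitions & Assumptions

Fix a horizon $T>0$. The state lives on $\mathcal Z=\mathbb R^M/\mathbb Z^M$, has an arbitrary initial law, and solves
$$dX_t=b(X_t)\,dt+a(X_t)^{1/2}\,dB_t,\qquad 0\le t\le T .$$
The sampling rate $n$ is a positive real number. Under the true measure $\mathcal P$, the observations $Y=(y_k)_{1\le k\le nT}$ are independent given $X$, with
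$$y_k\sim\mathcal N\big(\boldsymbol\mu(X_{k/n}),\mathbf C(X_{k/n})\big)\quad\text{in }\mathbb R^N.$$

**Assumption 1 (Regularity).** The functions $b,a,\boldsymbol\mu,\mathbf C$ are smooth on $\mathcal Z$, and $a$ and $\mathbf C$ are positive definite.

Let $S(y)$ list the coordinates of $y$ and their distinct products of degree two. The density of one observation has the exponential form
$$p(y|x)\propto\exp\big(\eta(x)^\top S(y)\big).$$
Write $\theta(x)$ and $\Sigma(x)$ for the mean and covariance of $S$ under this density. The vector $\theta(x)$ is equivalent to the pair $(\boldsymbol\mu(x),\mathbf C(x))$, and $\Sigma(x)\succ0$ is a function of $\theta(x)$. The Fisher information is $J=D\eta^\top\Sigma D\eta$.

Infinitely frequent measurements reveal the path $\Theta=(\theta(X_t))_{t\le T}$. We denote the posteriors on $C([0,T];\mathcal Z)$ by
$$\Pi_n=\mathcal P(X\in\cdot\,|\,Y),\qquad \Pi=\mathcal P(X\in\cdot\,|\,\Theta).$$

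### 2.2 Quantizers & Approximate Filters

Let $h=1/\mathtt A$ with $\mathtt A\in\mathbb N$. The state approximation is
$$X^h_k=X_{k/n}+he_k,\qquad e_k=\mathsf e(X_{k/n}/h,\zeta_k),$$
where the $\zeta_k$ are uniform on $[0,1]$, independent of each other and of $X$.

**Assumption 2 (Centered Periodic Quantizer).** The function $\mathsf e$ is bounded, Borel, and $\mathbb Z^M$-periodic in its first argument. Its *bias* $g(z)=\int_0^1\mathsf e(z,\zeta)\,d\zeta$ satisfies $\int_{[0,1]^M}g=0$.

The quantizer is *unbiased* if $g=0$ almost everywhere, and *biased* otherwise. The nearest neighbor quantizer of [1] is biased, with $g_i(z)=\frac12-\{z_i\}$, where $\{\cdot\}$ is the fractional part. Rounding each coordinate up or down at random, so as to preserve its mean, is unbiased.

Let $\mathcal Q$ be the measure under which $(X,\zeta)$ has the same law as before, but $y_k$ is drawn from $p(\cdot|X_k^h)$. Define
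$$\Pi_n^h=\mathcal Q(X\in\cdot\,|\,Y),\qquad Z=\frac{d\mathcal Q}{d\mathcal P}\Big|_{\sigma(Y)} .$$
Bayes' formula defines both for every data sequence, and **we evaluate them on data drawn from $\mathcal P$**. Thus $Z$ is the ratio of the approximate likelihood to the true one. For bounded measurable $F$,
$$\mathbb E_{\mathcal P}\Big[Z\int F(x,Y)\,\Pi_n^h(dx)\Big]=\mathbb E_{\mathcal Q}F(X,Y).\tag{1}$$

The time $T$ marginals of $\Pi_n$ and $\Pi_n^h$ are the optimal filter $\pi_n$ and the approximate filter $\pi_n^h$. The operator of [1] applies the test function to the quantized state. For a Lipschitz function this changes the result by only $O(h)$.

**Definition 1.** The approximate filter is *asymptotically optimal* along a sequence $(n,h)$ if $\pi_n^h(f)-\pi_n(f)\to0$ in $\mathcal P$-probability for every continuous $f$.

**Lemma 1 (Continuous Time Limit).** *Let $n\to\infty$ and $h\to0$. There is a $\sigma(Y)$-measurable path $\hat\theta$ such that, for every $\epsilon>0$ and under both $\mathcal P$ and $\mathcal Q$, eventually*
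$$\Pr\big(\|\hat\theta-\Theta\|_\infty>\epsilon\big)\le e^{-c\sqrt n},\qquad c=c(\epsilon).\tag{2}$$
*Moreover, $\Pi_n\to\Pi$ weakly, in $\mathcal P$-probability.*

*Proof.* Let $\hat\theta_t$ be the average of $S(y_k)$ over the $\lceil\sqrt n\,\rceil$ sampling times nearest to $t$. Given the states, these variables are independent and uniformly subexponential. The probability that $X$ moves a fixed distance within one window is at most $Ce^{-c\sqrt n}$. Bernstein's inequality and a union bound over $O(n)$ windows give (2).

Under $\mathcal P$, $X$ and $Y$ are independent given $\Theta$, so $\Pi_n(F)=\mathbb E[\Pi(F)|Y]$. For bounded $F$, the variable $\Pi(F)$ is an $L^1$ limit of bounded continuous functions of finitely many values of $\Theta$. Hence (2) gives $\Pi_n(F)\to\Pi(F)$ in $L^1$. Apply this to a countable convergence determining family. ∎

## 3 Problem Formulation & Main Results

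We seek the behavior of $\Pi_n^h$ as $h\to0$ with $n=n(h)$. The quantization error has size $h$ and decorrelates in time $h^2$. In these units, its autocovariance near the point $x$ is
$$\kappa_x(u)=\sum_{\ell\in\mathbb Z^M\setminus\{0\}}\hat g(\ell)\hat g(\ell)^*\exp\big(-2\pi^2u\,\ell^\top a(x)\ell\big),\qquad u\ge0,$$
where $\hat g(\ell)$ are the Fourier coefficients of $g$. This matrix is real, symmetric, jointly continuous in $(x,u)$, and bounded by $Ce^{-cu}$.

Let $\mathbb H$ be the Hilbert space of square integrable functions on $(0,\infty)$ whose values are symmetric matrices of the size of $\Sigma$. Define continuous maps from $\mathcal Z$ to $\mathbb H$ by
$$K_x=D\eta(x)\,\kappa_x\,D\eta(x)^\top,\qquad \Psi(x)=\Sigma(x)^{1/2}K_x\,\Sigma(x)^{1/2}.$$
For a point $x$ and a path $x_\cdot$, respectively, put
$$V(x)=\|\Psi(x)\|_{\mathbb H}^2=\int_0^\infty\operatorname{tr}\big[(J(x)\kappa_x(u))^2\big]du,\qquad \mathcal V(x_\cdot)=\int_0^TV(x_t)\,dt .$$
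When $M=1$, the function $V$ is a constant multiple of $J^2/a$.

**Theorem 1 (The Three Regimes).** *Let Assumptions 1 and 2 hold, let $h\to0$, and put $\lambda=nh^3$. The following statements hold under $\mathcal P$.*

**(a)** *If $\lambda\to0$, then $\mathbb E|Z-1|\to0$ and $\mathbb E\|\pi_n^h-\pi_n\|_{TV}\to0$.*

**(b)** *Suppose that $\lambda\to\lambda_0\in(0,\infty)$. Let $W$ be a cylindrical Brownian motion on $\mathbb H$, independent of $X$, and set*
$$R^\circ=\exp\Big(\lambda_0\int_0^T\langle\Psi(X_t),dW_t\rangle-\frac{\lambda_0^2}{2}\mathcal V(X)\Big).$$
*Then, for every bounded continuous function $F$ of the path,*
$$\big(X,\;Z,\;\Pi_n^h(F)\big)\ \xrightarrow{\ \mathcal D\ }\ \Big(X,\;\mathbb E[R^\circ|\Theta,W],\;\frac{\mathbb E[F(X)R^\circ|\Theta,W]}{\mathbb E[R^\circ|\Theta,W]}\Big).\tag{3}$$
*If $\Theta$ almost surely determines $\Psi(X_t)$ for every $t\le T$, the approximate filter is asymptotically optimal. If $\Theta$ does not determine $\Psi(X_T)$, it is not.*

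**(c)** *Suppose that $\lambda\to\infty$ and $nh^4\to0$. Let $v_*$ be the essential infimum of $\mathcal V$ under $\Pi$. Then, for every $\epsilon>0$,*
$$\Pi_n^h\Big\{x_\cdot:\ \|\theta(x_\cdot)-\Theta\|_\infty\le\epsilon,\ \ \mathcal V(x_\cdot)\le v_*+\epsilon\Big\}\to1\quad\text{in probability}.\tag{4}$$
*If $\mathcal V(X)>0$ almost surely, then also $Z\to0$ in probability. This last statement does not require $nh^4\to0$.*

The last component of the limit (3) is Bayes' formula for a system with an additional sensor, $\lambda_0\Psi(X_t)\,dt+dW_t$, evaluated on the pure noise $W$. The approximate filter expects a trace of quantization in the data. It finds none, and treats the absence as evidence for states at which that trace would be faint. In regime (c), this false evidence overwhelms the prior.

**Theorem 2 (Which Quantizers Work).** *Fix $M$, $T$, a quantizer satisfying Assumption 2, and a sequence $(n,h)$ with $h\to0$ and $nh^4\to0$.*

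**(a)** *If the quantizer is unbiased, the approximate filter is asymptotically optimal for every model satisfying Assumption 1. In fact, $\mathbb E\|\Pi_n^h-\Pi_n\|_{TV}\le C\sqrt{nh^4}$.*

**(b)** *If it is biased, the approximate filter is asymptotically optimal for every such model if and only if $nh^3\to0$.*

**(c)** *If it is biased and $nh^3\to\infty$, then for every $\epsilon>0$ there are a model with scalar observations and a coordinate $i$ such that the set $O=\{x:\operatorname{dist}(x^i,X_T^i)<1/8\}$ satisfies*
$$\liminf\mathbb E\,\pi_n(O)\ge1-\epsilon,\qquad\limsup\mathbb E\,\pi_n^h(O)\le\epsilon .$$

**Example.** Choose $i$ with $g_i\ne0$. Let $w_t=w_0+\sigma B^i_t$ on $\mathbb R/\mathbb Z$, where $w_0$ has a positive density $p_0$. Set
$$X_t^i=\phi(w_t),\qquad\phi(w)=w+\frac{\sin2\pi w}{4\pi},\qquad y_k\sim\mathcal N\big(\sin4\pi w_{k/n},\ 2+\cos4\pi w_{k/n}\big).$$
The other coordinates, if any, are independent Brownian motions.

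The path $\Theta$ determines $w$ up to a shift by $1/2$. Under $\Pi$, coordinate $i$ therefore follows either the true branch $\phi(w)$ or the false branch $\phi(w+\frac12)$, with odds $p_0(w_0):p_0(w_0+\frac12)$. Further,
$$V(x)=j(w)^2\,\phi'(w)^{-4}\int_0^\infty\big(\kappa_x(u)_{ii}\big)^2du,\qquad x^i=\phi(w),\tag{5}$$
where $j>0$, the Fisher information for $w$, has period $1/2$. The integral is positive and nonincreasing in $a_{ii}=\sigma^2\phi'(w)^2$. Hence $V$ is strictly smaller on the branch where $\phi'$ is larger. In regime (c) the filter commits to the branch with smaller $\mathcal V$, whatever the odds are.

**Remark 1.** The failures above require some ambiguity to remain in the limit posterior $\Pi$, whereas the failure of the likelihood does not. We make no claim about the normalized filter when $nh^4\not\to0$. The theorems concern the marginal approximation of [1]. Replacing it by a finite Markov chain, as in [2, 3, 4], introduces another error, which is not analyzed here. ∎

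## 4 Proof of Theorems 1 & 2

We cut time into blocks that are long compared with $h^2$, but so short that each carries little information. Throughout Sections 4.1–4.4 we assume that
$$h\to0,\qquad\liminf\lambda>0,\qquad s:=nh^4\to0.\tag{6}$$
In particular $h\le Cs$ and $\nu:=nh^2\to\infty$. Define
$$m=2\lceil\nu s^{-1/10}\rceil,\qquad L=m/\nu,\qquad\tau=m/n=Lh^2,\qquad r=Lh,\qquad\beta=\lambda^2\tau .$$
A block has duration $\tau$ and contains $m$ observations. Since $L\asymp s^{-1/10}$,
$$\begin{gathered}\beta=h^4m\nu=s^2L\asymp s^{19/10},\qquad \sqrt\tau\le r\le Cs^{9/10},\\ mh^2\asymp s^{9/10},\qquad m\tau\asymp s^{8/10},\qquad mr^2\asymp s^{7/10}.\end{gathered}\tag{7}$$
A quantity is *negligible* if it is $O(s^q)$ for every $q$.

Consider one block, with $X_0=x$. For $I\subset\{1,\dots,m\}$, let $\mathcal P^I$ be the measure under which $y_k$ is generated from $X_k^h$ if $k\in I$, and from $X_{k/n}$ otherwise. Let $R^{I,I'}$ be the density of $\mathcal P^{I'}$ with respect to $\mathcal P^I$ on $\sigma(X_\tau,y_1,\dots,y_m)$. The *core* of the block is
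$$\mathcal C=\{k:\sqrt L\le k/\nu\le L-\sqrt L\}.$$
All block estimates below are uniform in $x$, $I$ and $I'$.

### 4.1 Two Basic Lemmata on Moments

**Lemma 2 (Likelihood Ratios).** *Let $q\ge2$ and $\psi_{x,w}=p(\cdot|x+w)/p(\cdot|x)-1$. For $|w|$ small enough, depending on $q$, we have under $p(\cdot|x)$*
$$\|\psi_{x,w}\|_q\le C_q|w|,\qquad\big\|\psi_{x,w}-(S-\theta(x))^\top D\eta(x)w\big\|_q\le C_q|w|^2 .$$
*If $y_k\sim p(\cdot|x_k)$ are independent, $|w_k|\le\rho$ with $\rho$ small, and $l\rho^2\le1$, then*
$$\Big\|\prod_{k\le l}\big(1+\psi_{x_k,w_k}(y_k)\big)-1\Big\|_q\le C_q\rho\sqrt l .$$

*Proof.* The first two derivatives of $\psi_{x,w}(y)$ in $w$ are bounded by $C(1+|y|^4)e^{C|w||y|^2}$, so Taylor's formula gives the first claim. The partial products $M_l$ form a martingale. Burkholder's inequality gives $\|M_l-1\|_q^2\le C_q\rho^2\sum_{k<l}\|M_k\|_q^2$, and Gronwall's inequality finishes the proof. ∎

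The density $R^{I,I'}$ is a conditional expectation of such a product, with $\rho=Ch$. Hence
$$\|R^{I,I'}-1\|_{L^q(\mathcal P^I)}\le C_q\,s^{9/20}.\tag{8}$$
The same bound holds on any interval containing at most $2m$ observations.

Call an array of symmetric matrices $A_{jk}=A_{kj}$, $j\ne k$, *admissible* if $|A_{jk}|\le Ch^2$ and $\sum_k|A_{jk}|\le Cs$ for every $j$. Then $|A|^2:=\sum_{j<k}|A_{jk}|^2\le C\beta$. Put $\xi_k=S(y_k)-\theta(x)$. Decompose $\xi_k=\varepsilon_k+\delta_k$, where $\delta_k$ is its conditional mean given $(X,\zeta)$, and define
$$U_A=\sum_{j<k}\xi_j^\top A_{jk}\xi_k,\qquad U_A^\circ=\sum_{j<k}\varepsilon_j^\top A_{jk}\varepsilon_k .$$

**Lemma 3 (Quadratic Forms).** *For admissible $A,A'$ and under any $\mathcal P^I$,*
$$\|U_A^\circ\|_q\le C_q|A|,\qquad\|U_A-U_A^\circ\|_q=o(\sqrt\beta),$$
$$\mathbb E[U_AU_{A'}]=\sum_{j<k}\operatorname{tr}\big(A_{jk}\Sigma(x)A'_{jk}\Sigma(x)\big)+o(\beta).$$
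*The first bound also holds conditionally on $(X,\zeta)$.*

*Proof.* Given $(X,\zeta)$, the $\varepsilon_k$ are independent and centered, with bounded moments. Two applications of Burkholder's inequality give the first bound.

Next, $\|\max_k|\delta_k|\|_q\le C_q\sqrt\tau$. The part of $U_A-U_A^\circ$ that is linear in $\varepsilon$ therefore has norm at most $C_qs\sqrt{m\tau}$, and the remaining part has norm at most $C_qsm\tau$. Both are $o(\sqrt\beta)$ by (7).

Finally, distinct pairs contribute orthogonally to $U_A^\circ$, and the conditional covariance of $\varepsilon_k$ is $\Sigma(x)+O(h+\sup_{t\le\tau}|X_t-x|)$. ∎

### 4.2 Preliminary Results: Quantization Errors Along a Bridge

Let $\Delta_k=(X_{k/n}-x)\mathbf 1\{|X_{k/n}-x|\le r\}$ be the clipped displacement. Since $r^2/\tau=L$, the event $\sup_{t\le\tau}|X_t-x|>r/2$ has negligible probability.

**Lemma 4.** *For $j\in\mathcal C$, $k\ne j$ and $u=|j-k|/\nu$,*
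$$\big\|\mathbb E[e_j|X_\tau]\big\|_2\le Cs^{9/10},\qquad\big\|\mathbb E[e_j\Delta_k^\top|X_\tau]\big\|_2\le Crs^{9/10},$$
$$\big\|\mathbb E[e_je_k^\top|X_\tau]-\kappa_x(u)\big\|_2\le Cs^{9/10}+CL^{-1/2}e^{-cu}.$$

*Proof.* Averaging over $\zeta$ replaces $e_j$ and $e_k$ by $g(X_{j/n}/h)$ and $g(X_{k/n}/h)$.

Compare the law of $(X_{j/n},X_{k/n},X_\tau)$ with the corresponding law for a Brownian motion with covariance $a(x)$ started at $x$. By Lemma 8 in the Appendix and the chain rule, the relative entropy is at most $C\tau$. By the chain rule and Pinsker's inequality, the total variation distance between the two conditional laws given the endpoint has $L^2$ norm at most $C\sqrt\tau$.

It remains to estimate the Brownian bridge expectations, for endpoints within $r/2$ of $x$. Rescale space by $h$ and time by $h^2$. We obtain a bridge $G$ on $[0,L]$ with total displacement $z=(X_\tau-x)/h$, where $|z|\le L/2$ and $\|z\|_2\le C\sqrt L$. Write $G_j$ for its value at time $j/\nu$.

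The vector $G_j$ is Gaussian with covariance $va(x)$, where $v\ge\sqrt L/2$. Modulo $\mathbb Z^M$, its density is within $Ce^{-cv}$ of $1$ in the $C^1$ norm. Thus $\mathbb Eg(G_j)$ is negligible, and by Gaussian integration by parts so is $\mathbb E[g(G_j)(G_j-\mathbb EG_j)^\top]$. Also,
$$\mathbb E[G_k|G_j]=\mathbb EG_k+\varrho\,(G_j-\mathbb EG_j)\quad\text{with }0\le\varrho\le1 .$$
Clipping at distance $L$ has a negligible effect. This proves the first two estimates.

For the third, suppose first that $u>\sqrt L/2$. Given $G_k$, the covariance of $G_j$ is at least $\sqrt L\,a(x)/4$. Hence $\mathbb E[g(G_j)g(G_k)^\top]$ is negligible, and so is $\kappa_x(u)$.

If $u\le\sqrt L/2$, the same lower bound holds for the covariance of $G_j$ given the increment $H=G_k-G_j$. Up to a negligible error,
$$\mathbb E[g(G_j)g(G_k)^\top]=\mathbb E\int_{[0,1]^M} g(w)g(w+H)^\top dw=\sum_{\ell\ne0}\hat g(\ell)\hat g(\ell)^*\,\mathbb Ee^{-2\pi i\ell\cdot H}.$$
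Here $H\sim\mathcal N\big(\pm uz/L,\ u(1-u/L)a(x)\big)$. Its characteristic function differs from $e^{-2\pi^2u\ell^\top a(x)\ell}$ by at most
$$Ce^{-cu|\ell|^2}\,\frac{u|\ell||z|+u^2|\ell|^2}{L}\le Ce^{-c'u}\,\frac{1+|z|}{L}.$$
Sum against $|\hat g(\ell)|^2$ and take the $L^2$ norm in $z$. ∎

### 4.3 The Key Lemma

Define the admissible array $A^I_{jk}=h^2K_x(|j-k|/\nu)\,\mathbf 1\{j,k\in I\}$. The next result says that quantization is invisible to first order, and identifies its second order effect.

**Lemma 5 (Expansion of the Block Likelihood).** *If $I\triangle I'\subset\mathcal C$ and $A=A^{I'}-A^I$, then*
$$\big\|R^{I,I'}-1-U_A\big\|_{L^2(\mathcal P^I)}=o(\sqrt\beta).$$

*Proof.* Let $\mathcal P^*$ be the measure under which the $y_k$ are i.i.d. with density $p(\cdot|x)$, independently of $(X,\zeta)$. Let $D^I$ be the density of $\mathcal P^I$ with respect to $\mathcal P^*$ on $\sigma(X_\tau,y)$. Its clipped version is
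$$\bar D^I=\mathbb E^*\Big[\prod_{k\le m}\big(1+\psi_{x,w_k^I}(y_k)\big)\,\Big|\,X_\tau,y\Big],\qquad w_k^I=\Delta_k+he_k\mathbf 1_I(k).$$
The norm $\|D^I-\bar D^I\|_{L^1(\mathcal P^*)}$ is at most twice the clipping probability, and so is negligible.

Expand the product over subsets of $\{1,\dots,m\}$. The resulting terms are orthogonal under $\mathcal P^*$, because each is centered in every observation on which it depends. We estimate $\bar D^{I'}-\bar D^I$ by degree.

*Degree at least three.* By Lemma 2, the squared norm is at most $C(mr^2)^3\asymp s^{21/10}=o(\beta)$.

*Degree one.* Only indices in $\mathcal C$ contribute. By Lemmas 2 and 4, each term has norm at most $C(hs^{9/10}+r^2)\le Crs^{9/10}$. The sum of squares is $O(s^{25/10})=o(\beta)$.

*Degree two.* Up to an error of norm $Cr^3$, the term indexed by $j<k$ is
$$\xi_j^\top D\eta(x)\;\mathbb E\big[w_j^{I'}w_k^{I'\top}-w_j^Iw_k^{I\top}\,\big|\,X_\tau\big]\;D\eta(x)^\top\xi_k .$$
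With $d=\mathbf 1_{I'}-\mathbf 1_I$, the matrix inside the expectation equals
$$h\,d(j)\,e_j\Delta_k^\top+h\,d(k)\,\Delta_je_k^\top+h^2\big(\mathbf 1\{j,k\in I'\}-\mathbf 1\{j,k\in I\}\big)e_je_k^\top .$$
Every nonzero summand contains an error $e$ whose index lies in $\mathcal C$. By Lemma 4, the term differs from $\xi_j^\top A_{jk}\xi_k$ by at most
$$Cr^2s^{9/10}+Ch^2L^{-1/2}e^{-c|j-k|/\nu}$$
in norm. The sum of the squares of these errors is $O(s^{32/10}+\beta/L)=o(\beta)$.

We have shown that
$$\|\bar D^{I'}-\bar D^I-U_A\|_{L^2(\mathcal P^*)}=o(\sqrt\beta).\tag{9}$$
Let $E$ be the event on which $|D^I-1|>s^{1/4}$ or $|D^I-\bar D^I|+|D^{I'}-\bar D^{I'}|>\beta$. Lemma 2 gives $\|\bar D^I-1\|_{L^q(\mathcal P^*)}\le C_qs^{7/20}$, so $\mathcal P^*(E)$ is negligible. The same holds for $\mathcal P^I(E)$, because
$$\mathcal P^I(E)\le\|D^I-\bar D^I\|_1+\|\bar D^I\|_2\,\mathcal P^*(E)^{1/2}.$$
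By (8), Lemma 3 and the Cauchy–Schwarz inequality, $E$ contributes negligibly to the desired norm. On its complement, use
$$R^{I,I'}-1-U_A=\frac{(D^{I'}-D^I-U_A)+(1-D^I)U_A}{D^I},$$
together with (9) and $\mathbb E^*U_A^2\le C\beta$. ∎

### 4.4 From One Block to the Whole Horizon

The form $U_A$ involves the hidden point $x$. We now construct versions that depend only on the data. Let
$$\mathbb H_0=\{\Phi'':\ \Phi\in C_c^\infty(0,\infty),\ \text{symmetric matrix valued}\}.$$
This space is dense in $\mathbb H$, since any element orthogonal to it is affine and square integrable. For $\varphi=\Phi''\in\mathbb H_0$, set
$$\varphi_l=\nu^2\Big[\Phi\big(\tfrac{l+1}\nu\big)-2\Phi\big(\tfrac l\nu\big)+\Phi\big(\tfrac{l-1}\nu\big)\Big],\qquad U(\varphi)=h^2\sum_{j=1}^m\sum_{l\ge1}S(y_j)^\top\varphi_l\,S(y_{j\oplus l}),$$
where $\oplus$ is cyclic addition in $\{1,\dots,m\}$.

For large $\nu$, the sequence $\varphi_l$ is supported in $2\le l\le C\nu<m/2$, and
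$$\sum_l\varphi_l=\sum_ll\varphi_l=0 .$$
Hence $U(\varphi)$ is unchanged when $S(y_j)$ is replaced by $\xi_j$. It is thus of the form $U_A$ for an admissible array. We write
$$\langle\varphi,\varphi'\rangle_x=\int_0^\infty\operatorname{tr}\big(\varphi\,\Sigma(x)\varphi'\,\Sigma(x)\big)du,$$
so that $\|K_x\|_x^2=V(x)$.

**Lemma 6 (Block Moments).** *Let $R_1=R^{\emptyset,\mathcal C}$, and fix $\varphi,\varphi'\in\mathbb H_0$. Under $\mathcal P^\emptyset$:*

1. *The second moment matrix of $(R_1-1,U(\varphi),U(\varphi'))$ is $\beta$ times the Gram matrix of $(K_x,\varphi,\varphi')$ for $\langle\cdot,\cdot\rangle_x$, up to $o(\beta)$.*
2. *$\mathbb EU(\varphi)=o(\beta)$.*
3. *$\mathbb E\log R_1=-\frac\beta2V(x)+o(\beta)$ and $\mathbb E(\log R_1-R_1+1)^2=o(\beta)$.*

*Proof.* The array $A^{\mathcal C}$ and the array of $U(\varphi)$ differ by $o(\sqrt\beta)$ from the Toeplitz arrays $h^2K_x(|j-k|/\nu)$ and $h^2\varphi(|j-k|/\nu)$, respectively. Indeed, only $o(m)$ indices lie outside the core, only $O(\nu^2)$ pairs wrap around, and $\varphi_l-\varphi(l/\nu)\to0$ uniformly. Item 1 follows from Lemmas 3 and 5 by Riemann summation, since $h^4m\nu=\beta$.

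For item 2, Itô's formula gives
$$\mathbb E\xi_j\xi_k^\top=\Gamma\,\frac{\min(j,k)}{n}+O(\tau^{3/2})\quad(j\ne k),\qquad\Gamma=(D\theta\,aD\theta^\top)(x).$$
Also, $\sum_j\min(j,j\oplus l)=m(m+1)/2-ml+l^2$. The two vanishing moments of $\varphi_l$ remove the first two terms. Therefore
$$|\mathbb EU(\varphi)|\le Ch^2\nu^3/n+Csm\tau^{3/2}=O(s^2)=o(\beta).$$

For item 3, on the event $|R_1-1|\le s^{1/4}$ we have
$$\log R_1=(R_1-1)-\tfrac12(R_1-1)^2\big(1+O(s^{1/4})\big).$$
The complementary event has negligible probability by (8). Further, $\mathbb E^\emptyset[1/R_1]=\mathbb E^{\mathcal C}(R^{\mathcal C,\emptyset})^2\le C$, so $R_1$ and $\log R_1$ have bounded fourth moments. Item 3 now follows from item 1. ∎

Divide $[0,T]$ into $B=\lfloor T/\tau\rfloor$ blocks and a remainder. Let $\mathcal P'$ be the hybrid measure under which exactly the observations in the cores are quantized. Write $x_b=X_{(b-1)\tau}$, and let $R_b$ and $U_b(\varphi)$ be the variables of Lemma 6 for block $b$. By the Markov property,
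$$R:=\prod_{b\le B}R_b=\frac{d\mathcal P'}{d\mathcal P}\quad\text{on}\quad\mathscr G=\sigma(X_0,X_\tau,\dots,X_{B\tau},X_T,Y).$$
Lemma 6 applies to each block conditionally on the past. Successive conditioning and the orthogonality of martingale differences give
$$\begin{gathered}\mathbb E_{\mathcal P}R^2\le e^{C\lambda^2},\qquad\sum_b(R_b-1)=O_{\mathcal P}(\lambda),\\ \log R=\sum_b(R_b-1)-\frac{\lambda^2}2\mathcal V(X)+o_{\mathcal P}(\lambda^2).\end{gathered}\tag{10}$$

Revealing an endpoint also reveals the nearby quantization errors, so $\mathscr G$ is not suitable for comparing $\mathcal P'$ with $\mathcal Q$. We reveal the midpoints instead:
$$\mathscr G'=\sigma\big(X_0,X_{\tau/2},X_{3\tau/2},\dots,X_{(B-1/2)\tau},X_T,Y\big).$$

**Lemma 7 (Filling the Gaps).** *For every $q\ge2$, on $\mathscr G'$,*
$$\mathbb E_{\mathcal P'}\Big(\frac{d\mathcal Q}{d\mathcal P'}\Big)^q\le e^{o(\lambda^2)},\qquad\mathbb E_{\mathcal Q}\Big(\frac{d\mathcal P'}{d\mathcal Q}\Big)^q\le e^{o(\lambda^2)}.$$
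*Consequently, uniformly in $E\in\mathscr G'$,*
$$\mathcal Q(E)\le\mathcal P'(E)^{1-1/q}e^{o(\lambda^2)},\qquad\mathcal P'(E)\le\mathcal Q(E)^{1-1/q}e^{o(\lambda^2)}.\tag{11}$$

*Proof.* Consider a block between consecutive midpoints. The two models differ there on $o(m)$ indices, all of which lie in the core of this shifted block. Lemmas 3 and 5 show that the block density $\tilde R$, in either direction, satisfies $\mathbb E(\tilde R-1)^2=o(\beta)$. With $q'=\max(q,6)$, inequality (8) gives
$$\mathbb E\tilde R^q\le1+C_q\big(\mathbb E(\tilde R-1)^2+\mathbb E|\tilde R-1|^{q'}\big)=1+o(\beta).$$
The two end pieces each contribute $1+o(1)$, also by (8). Multiply these bounds by successive conditioning, using $\beta/\tau=\lambda^2$. Hölder's inequality gives (11). ∎

### 4.5 Finishing the Proof of Theorem 1

**Part (a).** Fix $\lambda_0>0$ and choose integers $l$ with $lnh^3\to\lambda_0$. Condition (6) holds at the sampling rate $ln$. The pair $(X_T,Y)$ is measurable with respect to both $\mathscr G$ and $\mathscr G'$. By (10) and Lemma 7, the total variation distance between its laws under $\mathcal P$ and $\mathcal Q$ has limit superior at most $(e^{C\lambda_0^2}-1)^{1/2}$, where $C$ can be taken to be $T\max V$.

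Keeping only every $l$-th observation cannot increase this distance. Letting $\lambda_0\downarrow0$ shows that it tends to zero at rate $n$. Both quantities in (a) are at most twice this distance.

**Part (b).** *Step 1: reduction to $R$.* Let $\hat X$ and $\tilde X$ be the linear interpolations of the states revealed in $\mathscr G$ and $\mathscr G'$, respectively. Both converge uniformly to $X$, whose law is the same under all three measures. By Lemma 7, consecutive members of the following list of signed measures differ by $o(1)$ in total variation:
$$\mathbb E_{\mathcal Q}[F(X);Y\in\cdot\,],\quad\mathbb E_{\mathcal Q}[F(\tilde X);Y\in\cdot\,],\quad\mathbb E_{\mathcal P'}[F(\tilde X);Y\in\cdot\,],\quad\mathbb E_{\mathcal P'}[F(\hat X);Y\in\cdot\,].$$
The last one equals $\mathbb E_{\mathcal P}[F(\hat X)R;Y\in\cdot\,]$. Since $R$ is bounded in $L^2$, identity (1) yields
$$\mathbb E_{\mathcal P}\big|Z\,\Pi_n^h(F)-\mathbb E_{\mathcal P}[F(X)R\,|\,Y]\big|\to0.\tag{12}$$

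*Step 2: finitely many statistics.* Choose $\varphi^1,\dots,\varphi^p\in\mathbb H_0$, a continuous partition of unity $(\chi_i)$ on $\mathcal Z$, and a finite partition $(t_j)$ of $[0,T]$. Set
$$\tilde K_t=\sum_i\chi_i(X_{t_j})\varphi^i\quad\text{on }[t_j,t_{j+1}),\qquad \epsilon^2=\lambda_0^2\,\mathbb E\int_0^T\|K_{X_t}-\tilde K_t\|_{X_t}^2\,dt .$$
By continuity and compactness, $\epsilon$ can be made arbitrarily small. Define
$$\mathbf w^n_{ji}=\sum_{b:\,(b-1)\tau\in[t_j,t_{j+1})}U_b(\varphi^i),\qquad\mathbf w_{ji}=\lambda_0\int_{t_j}^{t_{j+1}}\big\langle\Sigma(X_t)^{1/2}\varphi^i\,\Sigma(X_t)^{1/2},dW_t\big\rangle .$$
The vector $\mathbf w^n$ is a function of $Y$, and $\mathbf w$ is a function of $(\Theta,W)$.

We claim that $(X,\mathbf w^n)\to(X,\mathbf w)$ in law. Given the past, each $U_b-U_b^\circ$ has mean and second moment $o(\beta)$, by Lemmas 3 and 6. We may therefore replace $U_b$ by $U_b^\circ$. Given $X$, the latter variables are independent over $b$ and centered, with fourth moments $O(\beta^2)$. By continuity of the path, their conditional covariances are $\beta\langle\varphi^i,\varphi^{i'}\rangle_{x_b}+o(\beta)$, uniformly in $b$. Lyapunov's central limit theorem, applied for each path $X$, proves the claim. Since this convergence holds conditionally on $X$, Lemma 1 gives
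$$(X,\Pi_n,\mathbf w^n)\xrightarrow{\ \mathcal D\ }(X,\Pi,\mathbf w).\tag{13}$$

*Step 3: passage to the limit.* Let $H(x,\mathbf w)=\sum_{j,i}\chi_i(x_{t_j})\mathbf w_{ji}$. Lemma 6 and the Itô isometry give
$$\limsup\Big\|\sum_b(R_b-1)-H(X,\mathbf w^n)\Big\|_2\le\epsilon,\qquad\Big\|\lambda_0\int_0^T\langle\Psi(X_t),dW_t\rangle-H(X,\mathbf w)\Big\|_2=\epsilon .$$
For $\Lambda>0$, define the bounded continuous function
$$\Upsilon(x,\mathbf w)=\Lambda\wedge\exp\big(H(x,\mathbf w)-\lambda_0^2\mathcal V(x)/2\big).$$
The map $z\mapsto\Lambda\wedge e^z$ is $\Lambda$-Lipschitz, and $R$ and $R^\circ$ are bounded in $L^2$. By (10),
$$\limsup\mathbb E|R-\Upsilon(X,\mathbf w^n)|+\mathbb E|R^\circ-\Upsilon(X,\mathbf w)|\le C/\Lambda+2\Lambda\epsilon.\tag{14}$$
By (13) and the continuous mapping theorem,
$$\mathbb E[F(X)\Upsilon(X,\mathbf w^n)|Y]=\int F(x)\Upsilon(x,\mathbf w^n)\,\Pi_n(dx)$$
converges in law to
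$$\int F(x)\Upsilon(x,\mathbf w)\,\Pi(dx)=\mathbb E[F(X)\Upsilon(X,\mathbf w)|\Theta,W].$$
The convergence is joint with $X$, with $\Pi_n$, and with the same expression for $F=1$. Let $\epsilon\to0$ and then $\Lambda\to\infty$ in (14), and use (12). The limiting denominator is positive, so (3) follows, jointly with $\Pi_n\to\Pi$.

*Step 4: the optimality criterion.* If $\Theta$ determines the path $\Psi(X_\cdot)$, then $R^\circ$ is a function of $(\Theta,W)$ and cancels in (3).

Conversely, suppose that the filter is asymptotically optimal. Take $\varphi\in\mathbb H$, and set $f=\langle\varphi,\Psi\rangle$ and $\bar f=f(X_T)-\mathbb E[f(X_T)|\Theta]$. Then $\mathbb E[\bar fR^\circ|\Theta,W]=0$. Multiply by $\langle\varphi,W_T-W_t\rangle$ and integrate over $W$ first. This gives
$$\lambda_0\,\mathbb E\Big[\bar f\int_t^Tf(X_u)\,du\Big]=0 .$$
Dividing by $T-t$ and letting $t\uparrow T$ shows that $\mathbb E\bar f^2=0$. Since $\mathbb H$ is separable, $\Theta$ determines $\Psi(X_T)$.

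**Part (c).** Fix $v\ge0$ and $\epsilon>0$. We prove that
$$\mathcal P\big(v_*<v,\ Z<e^{-\lambda^2(v+\epsilon)/2}\big)\to0,\tag{15}$$
$$\mathcal P\big(Z\,\Pi_n^h(\mathcal V\ge v)>e^{-\lambda^2(v-\epsilon)/2}\big)\to0.\tag{16}$$

*Proof of (15).* The event $E=\{Z<e^{-\lambda^2(v+\epsilon)/2}\}$ satisfies $\mathcal Q(E)\le e^{-\lambda^2(v+\epsilon)/2}$. By (11) with $q$ large, eventually $\mathcal P'(E)\le e^{-\lambda^2(v+\epsilon/2)/2}$. By (10), $\lambda^{-2}\log R\to-\mathcal V(X)/2$ in probability. Therefore
$$\mathcal P\big(E,\ \mathcal V(X)<v\big)\le o(1)+e^{\lambda^2(v+\epsilon/4)/2}\,\mathcal P'(E)\to0 .$$
Since $X$ and $Y$ are independent given $\Theta$, the left side equals $\mathbb E[\mathbf 1_E\,\Pi(\mathcal V<v)]$. The variable $\Pi(\mathcal V<v)$ does not depend on $n$ and is positive on $\{v_*<v\}$. This proves (15).

*Proof of (16).* Fix $\delta\in(0,1)$ and a finite set $\mathcal F\subset\mathbb H_0$ that approximates every $K_x$ within $\delta$. Let
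$$\tilde U_b(\varphi)=U_b(\varphi)\mathbf 1\{|U_b(\varphi)|\le s^{1/4}\}.$$
By Lemma 3, this truncation has a negligible effect on the moments in Lemma 6.

Group the blocks into *epochs* of $\lceil\lambda^{-3/2}/\tau\rceil$ blocks, the last epoch possibly being shorter. Since $\tau=o(\lambda^{-2})$, a full epoch has duration asymptotic to $\lambda^{-3/2}$. Consider the $\sigma(Y)$-measurable event
$$E=\Big\{\sum_{\text{epochs}}\ \max_{\varphi\in\mathcal F}\Big|\sum_{b\in\text{epoch}}\tilde U_b(\varphi)\Big|\le\delta\lambda^2\Big\}.$$
Under $\mathcal P$, the martingale part of each inner sum has $L^2$ norm $O(\lambda^{1/4})$. The conditional means contribute $o(\lambda^2)$ in total. The expectation of the outer sum is thus $O(\lambda^{7/4})+o(\lambda^2)$, and $\mathcal P(E)\to1$.

At the start of each epoch, choose an element of $\mathcal F$ within $\delta$ of the current value of $K_{X_t}$. Denote it by $\varphi^b$ for every block $b$ of that epoch. Under $\mathcal P'$, the block has density $R_b$. Expanding the exponential and applying Lemma 6,
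$$\begin{aligned}\mathbb E_{\mathcal P'}\big[e^{-\tilde U_b(\varphi^b)}\,\big|\,\text{past}\big]&=1-\beta\langle K_{x_b},\varphi^b\rangle_{x_b}+\tfrac\beta2\|\varphi^b\|_{x_b}^2+o(\beta)\\&=1-\tfrac\beta2\big(V(x_b)-\|K_{x_b}-\varphi^b\|_{x_b}^2\big)+o(\beta).\end{aligned}$$
Hence
$$\mathbb E_{\mathcal P'}\exp\Big(-\sum_b\tilde U_b(\varphi^b)+\frac{\lambda^2\tau}2\sum_b\big(V(x_b)-\|K_{x_b}-\varphi^b\|_{x_b}^2\big)\Big)\le e^{o(\lambda^2)}.\tag{17}$$

Call an epoch *rough* if $K_{X_t}$ or $V(X_t)$ moves by more than $\delta$ during it. This requires $X$ to travel a fixed distance. Given the past, it therefore has probability at most $Ce^{-c\lambda^{3/2}}$, with $c=c(\delta)$. Let $G$ be the event that at most $\delta\lambda^{3/2}$ epochs are rough. A union bound over subsets of the $O(\lambda^{3/2})$ epochs gives $\Pr(G^c)\le e^{-c\lambda^3}$, under all three measures.

Put $\mathcal V'=\tau\sum_bV(X_{(b-1/2)\tau})$, which is $\mathscr G'$-measurable. On $G$, eventually,
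$$\tau\sum_b\|K_{x_b}-\varphi^b\|_{x_b}^2+\Big|\tau\sum_bV(x_b)-\mathcal V(X)\Big|+|\mathcal V'-\mathcal V(X)|\le C\delta .$$
Here and in the next two displays, $C$ does not depend on $\delta$. By (17), for every fixed level $v$,
$$\mathcal P'(E,\ \mathcal V'\ge v)\le e^{-\lambda^2(v-C\delta)/2}.$$
Apply (11) with $q$ large, and use $G$ once more. We obtain
$$\mathcal Q\big(E,\ \mathcal V(X)\ge v\big)\le e^{-\lambda^2(v-C\delta)/2}.$$
By (1), the left side is $\mathbb E_{\mathcal P}[\mathbf 1_EZ\,\Pi_n^h(\mathcal V\ge v)]$. Markov's inequality, with $C\delta<\epsilon$, proves (16).

*Conclusion.* On $\{v-\epsilon\le v_*<v\}$, combine (15) with (16) at the level $v+3\epsilon$. This gives $\Pi_n^h(\mathcal V\ge v_*+4\epsilon)\to0$ in probability on that event. Since $v_*$ is bounded, finitely many values of $v$ cover all cases. They also show that $Z\ge e^{-C\lambda^2}$ with probability tending to one.

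By (1) and (2),
$$\mathbb E_{\mathcal P}\big[Z\,\Pi_n^h\big(\|\theta(x_\cdot)-\hat\theta\|_\infty>\epsilon\big)\big]\le e^{-c\sqrt n}.$$
Since $\lambda^2/\sqrt n=s^{3/2}\to0$, this posterior probability tends to zero. Together with (2) under $\mathcal P$, this proves (4).

Finally, write $Z=Z\,\Pi_n^h(\mathcal V\ge v)+Z\,\Pi_n^h(\mathcal V<v)$. For $v>0$, the first term tends to zero by (16), and the second has mean $\mathcal P(\mathcal V(X)<v)$. Thus $Z\to0$ if $\mathcal V(X)>0$ almost surely. Equivalently, the total variation distance between the two laws of $Y$ tends to one.

For an arbitrary sequence with $\lambda\to\infty$, keep every $l$-th observation, where $l=\max(1,\lfloor\lambda\sqrt h\rfloor)$. The thinned sequence satisfies both hypotheses of (c), and restoring the other observations cannot decrease that distance. ∎

### 4.6 Proof of Theorem 2

**(a)** Given $X$, the observations are independent under $\mathcal Q$. The density of $y_k$ relative to its law under $\mathcal P$ is $1+\mathbb E_\zeta\psi_{X_{k/n},he_k}$. By ellipticity $X_{k/n}$ has a density, so $g(X_{k/n}/h)=0$ almost surely, and the linear term in Lemma 2 vanishes. The $\chi^2$ divergence between the laws of $(X,Y)$ is therefore at most $(1+Ch^4)^{nT}-1$. This proves the claim.

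**(c)** In the Example, let $p_0$ put mass at least $1-\epsilon/2$ on $(3/8,5/8)$. Take $\sigma$ so small that $w$ stays in $(1/4,3/4)$ throughout $[0,T]$ with probability at least $1-\epsilon$.

The expected $\Pi$-mass of the false branch is at most $\int_0^1\min\{p_0(w),p_0(w+\frac12)\}\,dw\le\epsilon$. Lemma 1 gives the first inequality.

If $w$ stays in $(1/4,3/4)$, then $\phi'(w_t)<1<\phi'(w_t+\frac12)$ for all $t$. By (5), the false branch has strictly smaller $\mathcal V$, and this value is $v_*$. For a continuous path $x_\cdot$ with $\theta(x_\cdot)$ uniformly close to $\Theta$, coordinate $i$ is uniformly close to one of the two branches. Hence (4) forces $\Pi_n^h$ onto the false branch. The branches are always at distance at least $\frac12-\frac1{2\pi}>\frac18$, which gives the second inequality.

**(b)** Sufficiency is Theorem 1(a). If $nh^3\not\to0$, pass to a subsequence along which it has a limit in $(0,\infty]$. If the limit is infinite, apply (c). If it is finite, use the Example again. The two branches have positive conditional probabilities and, almost surely, different values of $V=\|\Psi\|^2$ at time $T$. Thus $\Theta$ does not determine $\Psi(X_T)$, and Theorem 1(b) applies. ∎

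## 5 Conclusion

For smooth elliptic diffusions on a torus, observed at rate $n$ in conditionally Gaussian noise, marginal quantization has a sharp transition at mesh $n^{-1/3}$. The autocovariance of the quantization error acts as a nonexistent sensor of strength $nh^3$. It disappears below the threshold and produces an explicit random distortion at the threshold. Between the threshold and $n^{-1/4}$, it can reverse the conclusion of the optimal filter. Among centered periodic quantizers, the unbiased ones are exactly those that avoid this effect for all such models and all meshes $h\ll n^{-1/4}$. This gives a precise reason to use the stochastic quantizers proposed in [1].

## Appendix: A Short Time Entropy Bound

The following estimate is of the type established in [19]. Let $P_t(z,\cdot)$ be the transition law of the lifted diffusion.

**Lemma 8.** *For $x,z\in\mathbb R^M$ and $0<t\le1$,*
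$$\mathrm{KL}\big(P_t(z,\cdot)\,\|\,\mathcal N(z,ta(x))\big)\le C\big(t+|z-x|^2\big).$$

*Proof.* First take $x=z$. Fix $\epsilon\in(0,1)$, let $\gamma_u$ be the density of $\mathcal N(z,(u+\epsilon)a(z))$, and start $X$ from $\gamma_0$. Direct differentiation shows that $\gamma_u$ solves the Fokker–Planck equation with diffusion matrix $a(\cdot)$ and drift
$$b'_u(w)=\tfrac12\operatorname{div}a(w)+\tfrac12\big(a(w)-a(z)\big)\nabla\log\gamma_u(w).$$
A weakly continuous probability solution of a Fokker–Planck equation, with coefficients integrable against it, is the marginal flow of a weak solution of the corresponding stochastic equation [20]. Here that equation has a unique solution, because $b'$ is smooth and has linear growth.

Moreover, $|b'_u(w)|\le C\big(1+|w-z|^2/(u+\epsilon)\big)$. Girsanov's theorem and the data processing inequality give
$$\mathrm{KL}\big(\mathrm{Law}(X_t)\,\|\,\gamma_t\big)\le C\int_0^t\Big(1+\frac{\mathbb E|X_u-z|^4}{(u+\epsilon)^2}\Big)du\le Ct .$$
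Let $\epsilon\downarrow0$ and use lower semicontinuity.

Changing the reference covariance from $ta(z)$ to $ta(x)$ adds the expected logarithm of a ratio of two Gaussian densities. Since $\mathbb E(X_t-z)(X_t-z)^\top=ta(z)+O(t^{3/2})$, the added term is
$$\mathrm{KL}\big(\mathcal N(0,a(z))\,\|\,\mathcal N(0,a(x))\big)+O\big(\sqrt t\,|z-x|\big)=O\big(t+|z-x|^2\big).\qquad∎$$
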